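# A Lower Bound for Weighting Equivalent Bayesian Network Structures by Node Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian averaging over causal structures can be organized by equivalence class if one can compute the prior weight of the members of a class that contain a given edge. Under the uniform prior this takes polynomial time. We prove a lower bound for the order prior, which weights a structure by its number of topological sorts. Given a structure with $n$ nodes, it is NP-hard to approximate the weight of its class within a factor $e^{cn}$, for some $c>0$. For every fixed $\varepsilon>0$, it is NP-hard to estimate an edge's share of that weight within $1/2-\varepsilon$. Both results hold when every node has at most two parents and three neighbors, and lowering either bound makes both problems polynomial. Unless NP = RP, the second bound extends to edge posteriors under the BDeu metric, with a fixed bound on the number of parents and polynomially many sampled cases. This is so even when the generating network is supplied and its class holds nearly all the posterior probability.

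## 1 INTRODUCTION

Two acyclic directed graphs (*dags*) are *equivalent* when, as Bayesian network structures, they represent the same distributions. A likelihood equivalent scoring metric cannot separate such dags. Once the data have identified an equivalence class, our belief about the direction of a reversible edge therefore depends on how the prior is spread over the class.

Chickering (1995) proposed to compute the probability that $x$ directly causes $y$ by summing over equivalence classes. Under a uniform prior, each class is weighted by the number of its members that contain $x\to y$. He left the efficient computation of this weighting term open. It is now known to take polynomial time (Wienöbst et al., 2021; Sharma, 2023).

Many later methods for Bayesian averaging use a different prior. They draw a node ordering uniformly and then a dag consistent with it, so that a dag is weighted by its number of topological sorts. This *order prior* underlies order MCMC (Friedman and Koller, 2003), the dynamic program of Koivisto and Sood (2004), and partial order MCMC (Niinimäki et al., 2011). One might expect the weighting term to remain approximable, because the members of a class can be counted exactly and the sorts of each member can be counted approximately.

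This paper makes two contributions. First, we show that the weighting term is NP-hard to approximate under the order prior. Even when the class is given, no polynomial-time estimate of an edge probability improves by a constant on the worst-case error of always answering $1/2$, unless P = NP. We also determine exactly which bounds on the numbers of parents and neighbors avoid the hardness.

Second, we show that the lower bound persists with data. For the BDeu metric with a fixed bound on the number of parents, we construct networks whose class is identified by polynomially many cases. Their edge posteriors still cannot be estimated in polynomial time unless NP = RP. These are worst-case results, and we do not compute the constants in the construction.

Section 2 gives definitions and the known results we use. Section 3 proves the lower bound for a given class, and Section 4 extends it to sampled data.

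## 2 NOTATION

A dag $\mathcal G$ has node set $U$, with $n=|U|$, and $\Pi_v$ denotes the parents of $v$. We write $\mathcal G\approx\mathcal G'$ for equivalence, and $\mathcal G\le\mathcal G'$ if every d-separation of $\mathcal G'$ holds in $\mathcal G$. A *v-structure* is a pair of edges $x\to y\leftarrow z$ with $x$ and $z$ nonadjacent. An edge is *compelled* if it has the same direction throughout the class. An edge $x\to y$ is *covered* if $\Pi_y=\Pi_x\cup\{x\}$. We call a dag *sparse* if each node has at most two parents and at most three neighbors. Logarithms are natural.

**Theorem 1** *[Verma and Pearl, 1990] Equivalence of two dags amounts to equality of their skeletons and of their sets of v-structures.*

**Theorem 2** *[Chickering, 1995, 2002] Reversing a covered edge gives an equivalent dag. If $\mathcal G\le\mathcal G'$, then some sequence of covered edge reversals and edge additions leads from $\mathcal G$ to $\mathcal G'$ through dags. If $\mathcal G\approx\mathcal G'$, reversals suffice.*

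Let $L(\mathcal G)$ be the number of topological sorts of $\mathcal G$.

**Definition 1** *For a dag $\mathcal G$ and a directed edge $e$, let*
$$W(\mathcal G)=\sum_{\mathcal G'\approx\mathcal G}L(\mathcal G'),\qquad W(\mathcal G,e)=\sum_{\mathcal G'\approx\mathcal G,\ e\in\mathcal G'}L(\mathcal G'),\qquad P(\mathcal G,e)=\frac{W(\mathcal G,e)}{W(\mathcal G)}.$$

An ordering is *admissible* if it is a topological sort of some member of the class. The members share a skeleton, so that member is unique. Hence $W(\mathcal G)$ counts the admissible orderings.

**Definition 2** *An order prior has the form $p(\mathcal G)\propto L(\mathcal G)\prod_v\rho(|\Pi_v|)$, with $\rho\ge0$.*

**Lemma 1** *Take an order prior and a likelihood equivalent metric. For any database, the posterior probability of $e$ given the class of $\mathcal G$ is $P(\mathcal G,e)$, provided the class has positive posterior probability.*

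**Proof:** A covered edge reversal exchanges the numbers of parents of its two endpoints. By Theorem 2, $\prod_v\rho(|\Pi_v|)$ is constant on the class. So is the likelihood, and only the factor $L$ remains. $\square$

Thus $W(\mathcal G,e)$ is the weighting term for the order prior. Eaton and Murphy (2007) point out that the effect of this prior within a class does not fade as data accumulate.

Our reductions start from the following consequence of the PCP theorem. Here $\alpha(H)$ is the size of a largest independent set in the graph $H$.

**Theorem 3** *[Papadimitriou and Yannakakis, 1991; Arora et al., 1998] There are constants $D_0$ and $\gamma>0$ for which the following is NP-hard. Given an integer $\tau$ and a graph $H_0$ with $N_0$ vertices and degree at most $D_0$, distinguish $\alpha(H_0)\ge\tau+\gamma N_0$ from $\alpha(H_0)\le\tau-\gamma N_0$.*

We may assume that $N_0$ is large and that $\gamma N_0\le\tau\le N_0$, since other instances are easy.

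We also use a standard consequence of explicit expanders and the expander mixing lemma (Hoory et al., 2006). For fixed $\eta>0$ and any $N_0$, one can construct in polynomial time a bipartite graph with $N_0$ vertices on each side, in which any two sets of at least $\eta N_0$ vertices on opposite sides are joined by an edge. Its degree is bounded in terms of $\eta$ alone.

## 3 THE LOWER BOUND

In this section we encode independent sets in the admissible orderings of a sparse dag. Sections 3.1 and 3.2 derive the hardness results, and Section 3.3 shows that the sparsity bounds cannot be lowered.

The closest earlier lower bounds concern exact counting. Computing $L$ is #P-hard (Brightwell and Winkler, 1991), and Wienöbst et al. (2021) deduce that counting class members under background knowledge is #P-hard. These arguments do not obstruct approximation. Indeed, $L(\mathcal G)/n!$ is the volume of a convex polytope (Stanley, 1986), so it has a fully polynomial randomized approximation scheme (Dyer et al., 1991).

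An equivalence class gives a union of such polytopes, and the union need not be convex. We use this to build a gadget with two well-separated states. Reductions through two-state gadgets are familiar from spin systems (Dyer et al., 2002; Sly, 2010). The new step is to obtain such a gadget from equivalence alone.

**Definition 3** *Let $m,B,k,r$ be positive integers with $k$ odd, and let $h=B+m$. A switch is the dag with the following parts:*

1. *A beam $x_0\to x_1\to\cdots\to x_k$.*
2. *For $1\le i\le B$, a diamond on $a_i,b_i,b_i',c_i$. It has the edge $b_i\to b_i'$ and edges from each of $b_i,b_i'$ to each of $a_i,c_i$.*
3. *Two rails $y_1\to\cdots\to y_h$ and $z_1\to\cdots\to z_h$.*
4. *The edges $x_0\to y_1$ and $x_k\to z_1$, and the edges $a_i\to y_i$ and $c_i\to z_i$ for $1\le i\le B$.*
5. *Two tails, each a directed path of $r$ new nodes, one leaving $y_h$ and one leaving $z_h$.*

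The nodes $y_{B+1},\dots,y_h$ are the *left ports*, and $z_{B+1},\dots,z_h$ are the *right ports*.

A *link* is a directed path of $\ell$ new nodes. The parents of its first node are either one port or two ports of different switches. An *assembly* consists of disjoint switches together with links, no port being used twice. Every assembly is sparse.

**Lemma 2** *The dags equivalent to an assembly are exactly those obtained by orienting each beam and each diamond without a cycle or v-structure, and keeping all other edges.*

**Proof:** The v-structures of the assembly are at $y_i$ and $z_i$ for $i\le B$, and at the first nodes of two-port links. Their edges are compelled by Theorem 1.

Take the remaining edges $u\to v$ outside the beams and diamonds in topological order. Each time, $u$ has an incoming edge already known to be compelled, from a node not adjacent to $v$. Reversing $u\to v$ would create a v-structure, so this edge is compelled too.

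No compelled edge enters a beam or diamond. Reorienting these parts can therefore create cycles or v-structures only inside them, and Theorem 1 gives the claim. $\square$

We describe orderings by *times*. Give every node $v$ an independent uniform time $t_v\in[0,1]$, and sort the nodes by time. The result is admissible with probability $W/n!$. Conditioned on this event, it is a uniform admissible ordering.

A switch is *on*, written $\sigma=1$, if the ordering directs the middle edge of its beam as $x_{(k+1)/2}\to x_{(k-1)/2}$. Otherwise $\sigma=0$. The left ports are called *high* when $\sigma=1$, and the right ports are high when $\sigma=0$. The other ports are *low*. Put
$$d=2\sqrt3-3\approx0.464,$$
and call $T_v=(2r/k)\,t_v$ the *scaled time* of $v$. A switch is *$\delta$-regular* if every high port has $|T_v-(1+d)|\le\delta$ and every low port has $|T_v-(1-d)|\le\delta$.

The next lemma is the central property of the switch. Its proof is in the Appendix.

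**Lemma 3** *For every $m$ and $\delta>0$ there are $B$, an odd $k$, and $r_0$ such that the following holds for all $r\ge r_0$. A single switch, conditioned on admissibility, is $\delta$-regular with probability at least $1-\delta$. This probability is split equally between $\sigma=0$ and $\sigma=1$.*

Given positive integers $D$ and $\lambda$, we set
$$m=2D+1,\qquad \delta=e^{-4m\lambda},\qquad \beta=2d\lambda,$$
and take $B,k,r_0$ from Lemma 3. We choose a multiple $r\ge r_0$ of $k$ so large that $\ell=2r\lambda/k$ satisfies
$$\bigl|\ell\log(1-\lambda T/\ell)+\lambda T\bigr|\le\frac1{2m}\qquad\text{for }0\le T\le2.\tag{1}$$
All of these numbers depend only on $D$ and $\lambda$.

**Algorithm Build-Dag**$(H)$
**Input:** Graph $H$ on $\{1,\dots,N\}$ with edge set $E_H$ and degree at most $D$
**Output:** Assembly $\mathcal G_H$

1. Create one switch for each vertex $i$.
2. For each $i$, attach a link to a right port of $i$.
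3. For each edge $\{i,j\}$ with $i<j$, do the following twice:
   - Attach a two-port link to a left port of $i$ and a right port of $j$.
   - Attach a link to a left port of $j$.

Each side of a switch needs at most $m$ ports, and the number of links is $J=N+4|E_H|\le mN$. Let $C_0$ be a constant bounding the number of nodes in two switches and all links attached to them. Then $n\le C_0N$, and each node has at most $C_0$ ancestors, counting itself.

For a vertex set $X$ of $H$, let $\mathrm{ed}(X)$ be the number of edges inside $X$, and define
$$\mathrm{val}(X)=|X|-2\,\mathrm{ed}(X).$$
Deleting one endpoint of each such edge leaves an independent set $I\subseteq X$ with
$$|X\setminus I|\le\mathrm{ed}(X),\qquad |I|\ge\mathrm{val}(X)+\mathrm{ed}(X).\tag{2}$$
In particular, the maximum of $\mathrm{val}$ is $\alpha(H)$.

**Lemma 4** *Let $W_X$ count the admissible orderings of $\mathcal G_H$ in which exactly the switches in $X$ are on. There is a number $\Lambda$, computable within $1$ in polynomial time, such that for all $X$,*
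$$\bigl|\log W_X-\Lambda-\beta\,\mathrm{val}(X)\bigr|\le2N.$$

**Proof:** Let $\nu$ be the probability that the times of a single switch are admissible. This is a positive rational constant.

Suppose the latest port of a link has time $t$ and scaled time $T$. The link is then correctly ordered with probability $(1-t)^\ell/\ell!$, and $1-t=1-\lambda T/\ell$. By Lemma 2,
$$\frac{W_X}{n!}=\frac{\nu^N}{(\ell!)^J}\,Z_X,\qquad Z_X=\mathbb E\Bigl[\mathbf 1\{X\text{ is the set of switches that are on}\}\prod_{\text{links}}(1-\lambda T/\ell)^\ell\Bigr].$$
In this expectation the switches are independent, and each is conditioned on its own admissibility.

Call a link high if it has a high port. Define its *nominal factor* to be $e^{-\lambda(1+d)}$ if it is high and $e^{-\lambda(1-d)}$ otherwise.

The link of Step 2 contributes $1-\sigma_i$ to the number of high links. The two links of Step 3 contribute $1-\sigma_j+\sigma_i\sigma_j$ and $\sigma_j$. The number of high links is thus $N+2|E_H|-\mathrm{val}(X)$, and the product of the nominal factors is
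$$K_X=\exp\bigl(-\lambda(1-d)J-\beta(N+2|E_H|)+\beta\,\mathrm{val}(X)\bigr).$$

Since $\lambda\delta\le1/(4m)$, Equation 1 shows that a link attached only to $\delta$-regular switches has a factor within $e^{\pm1/m}$ of nominal. All switches are regular and in the prescribed states with probability at least $((1-\delta)/2)^N\ge e^{-N}$. As $J\le mN$, we obtain $Z_X\ge e^{-2N}K_X$.

For the upper bound, a given set $Y$ is the set of irregular switches with probability at most $\delta^{|Y|}$. At most $2m|Y|$ links touch $Y$. Each has a factor of at most $1$, which is at most $e^{2\lambda}$ times nominal. Hence
$$Z_X\le e^NK_X\sum_Y(\delta e^{4m\lambda})^{|Y|}=(2e)^NK_X\le e^{2N}K_X.$$
The lemma follows with
$$\Lambda=\log n!+N\log\nu-J\log\ell!-\lambda(1-d)J-\beta(N+2|E_H|).\qquad\square$$

### 3.1 THE WEIGHT OF A CLASS

**Theorem 4** *There is a constant $c>0$ such that approximating $W(\mathcal G)$ within a factor $e^{cn}$ is NP-hard for sparse dags.*

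**Proof:** Take $H=H_0$ from Theorem 3, let $D=D_0$, and choose $\lambda$ so that $\beta\gamma\ge6$. Summing Lemma 4 over the $2^N$ sets $X$ gives
$$|\log W(\mathcal G_H)-\Lambda-\beta\alpha(H)|\le3N.$$
Let $c=1/C_0$. An approximation within $e^{cn}\le e^N$ determines $\alpha(H)$ within $5N/\beta<\gamma N$, which decides the instance. $\square$

### 3.2 THE PROBABILITY OF AN EDGE

A ratio of two hard quantities could still be easy to estimate roughly. To exclude this, we add vertices whose switches nearly all reveal the answer to the instance.

**Theorem 5** *For every fixed $\varepsilon\in(0,1/2)$, estimating $P(\mathcal G,e)$ with additive error at most $1/2-\varepsilon$ is NP-hard, under Turing reductions, for sparse dags.*

**Proof:** Start with $(H_0,\tau)$ from Theorem 3, let $V_0$ be the vertex set of $H_0$, and put $\eta=\varepsilon\gamma/8$. Form $H$ by adding an independent set $A$ of $\tau$ new vertices. Join $A$ to $V_0$ by the bipartite graph of Section 2, with one side restricted to $\tau$ vertices.

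The graph $H$ has $N\le2N_0$ vertices, and its degree is at most a constant $D$. Every independent set of $H$ has fewer than $\eta N_0$ vertices in $A$ or fewer than $\eta N_0$ vertices in $V_0$.

Choose $\lambda$ so that $\beta\eta\ge10+\log(4/\varepsilon)$. Let $X$ be the set of switches that are on in a uniform admissible ordering of $\mathcal G_H$. Comparing with a largest independent set in Lemma 4 gives
$$\Pr[\mathrm{val}(X)<\alpha(H)-\eta N_0]\le2^Ne^{4N-\beta\eta N_0}\le e^{(10-\beta\eta)N_0}\le\varepsilon/4.$$
Outside this event, Equation 2 gives $\mathrm{ed}(X)\le\eta N_0$. It also gives an independent set $I\subseteq X$ with
$$|X\setminus I|\le\eta N_0,\qquad |I|\ge\alpha(H)-\eta N_0.$$
Note that $2\eta\le\gamma$ and $2\eta N_0\le\varepsilon\tau/4$.

Suppose $\alpha(H_0)\ge\tau+\gamma N_0$. Then $|I|\ge\tau+\eta N_0$, so $|I\cap V_0|\ge\eta N_0$. Therefore $|I\cap A|<\eta N_0$, and $|X\cap A|\le\varepsilon\tau/4$.

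Suppose $\alpha(H_0)\le\tau-\gamma N_0$. Since $\alpha(H)\ge\tau$, we have $|I\cap A|\ge(\gamma-\eta)N_0\ge\eta N_0$. Therefore $|I\cap V_0|<\eta N_0$, and $|X\cap A|\ge\tau-2\eta N_0\ge(1-\varepsilon/4)\tau$.

Let $e_i$ be the directed edge that means switch $i$ is on. The average
$$\frac1\tau\sum_{i\in A}P(\mathcal G_H,e_i)=\frac{\mathbb E|X\cap A|}{\tau}\tag{3}$$
is at most $\varepsilon/2$ in the first case and at least $1-\varepsilon/2$ in the second. Estimates with error at most $1/2-\varepsilon$ average at most $1/2-\varepsilon/2$ in the first case and at least $1/2+\varepsilon/2$ in the second. $\square$

### 3.3 SPARSER STRUCTURES

Neither bound in the definition of a sparse dag can be lowered in Theorems 4 and 5, unless P = NP.

**Theorem 6** *If every node of $\mathcal G$ has at most one parent, or every node has at most two neighbors, then $W(\mathcal G)$ and $W(\mathcal G,e)$ can be computed exactly in polynomial time.*

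**Proof:** Consider maps $U\to\{1,\dots,s\}$ that give adjacent nodes different values. Let $\Omega(s)$ count those for which directing each edge toward its larger value yields a member of the class. The admissible orderings are the bijections counted by $\Omega(n)$. Inclusion and exclusion over unused values gives
$$W(\mathcal G)=\sum_{s=1}^n(-1)^{n-s}\binom ns\Omega(s).$$
Since $\Omega(s)$ is a product over the components of the skeleton, it suffices to treat one component.

In the first case the component is a tree. Its allowed orientations direct all edges away from some root. For each root, let $g_v(i)$ count the assignments to the subtree of $v$ in which $v$ has value $i$. Then $g_v(i)=\prod_u\sum_{i'>i}g_u(i')$, where $u$ ranges over the children of $v$. We sum over the roots and their values.

In the second case the component is a path or cycle. By Theorem 1, each constraint involves at most three consecutive nodes. We count along the component while remembering the last two values, and also the first two in a cycle.

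To compute $W(\mathcal G,e)$, we additionally impose the direction of $e$ in either calculation. $\square$

## 4 AVERAGING WITH DATA

In this section we remove the conditioning on a class. Chickering et al. (2004) show that finding a high-scoring structure is NP-hard even with large samples, but there the difficulty lies in finding the right class. For Gaussian data, under conditions that make the posterior concentrate on the true class, Zhou and Chang (2023) prove that a sampler over equivalence classes mixes rapidly. We show that under the order prior, concentration does not make averaging tractable.

All variables are binary. We fix $q\ge2$ and an order prior with
$$\rho(0)\ge\rho(1)\ge\cdots\ge\rho(q)\ge n^{-q}\rho(0)>0,\qquad\rho(i)=0\ \text{ for } i>q.\tag{4}$$
For large $n$, this includes the usual choices $\rho(i)=1$ and $\rho(i)=1/\binom{n-1}{i}$ for $i\le q$.

We use the BDeu metric with a fixed equivalent sample size $N'>0$. It is likelihood equivalent (Heckerman et al., 1995). For a database of $M$ cases, the likelihood is $\prod_v\phi(\Pi_v\cup\{v\})/\phi(\Pi_v)$, where
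$$\phi(S)=\frac{\Gamma(N')}{\Gamma(N'+M)}\prod_s\frac{\Gamma(2^{-|S|}N'+M_s)}{\Gamma(2^{-|S|}N')}$$
and $M_s$ counts the cases in which $S$ has configuration $s$.

**Definition 4** *A Bayesian network is $C$-determined if, with probability at least $1-1/n$, a database of $n^C$ independent cases drawn from it gives its class posterior probability at least $1-1/n$.*

### 4.1 CONCENTRATION ON THE TRUE CLASS

With polynomially many cases, the metric penalizes an unnecessary edge by only a polynomial factor. We must check that such an edge cannot gain more than this by admitting additional orderings.

**Lemma 5** *For fixed $D,\lambda,q,N'$ there is an integer $C$ with the following property. For all sufficiently large $H$, a randomized polynomial-time procedure assigns parameters to $\mathcal G=\mathcal G_H$ that make it $C$-determined with probability at least $1-1/n$.*

**Proof:** Implicit constants below do not depend on $C$.

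**(1) The parameters.** Let $g$ be the least power of two that is at least $n^{q+4}$. Choose each parameter $p(v=1\mid\Pi_v=s)$ independently and uniformly from $\{(g+1)/4g,\dots,3g/4g\}$. Every configuration of $i$ variables then has probability at least $4^{-i}$.

Suppose $u$ and $v$ are d-connected given $S$, where $|S|\le q$. Every dag has a faithful distribution on binary variables (Meek, 1995). So for some configuration $s$ of $S$, the determinant
$$p(0,0,s)\,p(1,1,s)-p(0,1,s)\,p(1,0,s)$$
of the marginal of $(u,v,S)$ is a nonzero polynomial in the parameters. It has integer coefficients. Its degree is at most $(q+2)C_0$, because only ancestors of these nodes are involved.

There are $O(n^{q+2})$ triples $(u,v,S)$. By the Schwartz–Zippel lemma, none of the chosen determinants vanishes, with probability $1-O(n^{-2})$. Each then has absolute value at least $(4g)^{-(q+2)C_0}$. Pinsker's inequality gives a constant $C_1$ such that the conditional mutual information satisfies
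$$I(u;v\mid S)\ge n^{-C_1}\tag{5}$$
for all these triples. We fix such parameters.

**(2) The data.** Let $M=n^C$ and $\zeta=\sqrt{(q+3)\log n/M}$. By Hoeffding's inequality, with probability at least $1-1/n$, every empirical frequency on at most $q+1$ variables is within $\zeta$ of its probability. Assume this event.

These frequencies are bounded away from zero. For $|S|\le q+1$, the empirical entropy $\widehat{\mathrm{Ent}}(S)$ is therefore within $O(\zeta)$ of the true entropy $\mathrm{Ent}(S)$. Stirling's formula gives
$$\log\phi(S)=-M\,\widehat{\mathrm{Ent}}(S)-\tfrac12(2^{|S|}-1)\log M+O(1).\tag{6}$$

We view the posterior as a distribution on pairs consisting of a dag $\mathcal G'$ and one of its topological sorts. The *mass* of a pair is its likelihood times $\prod_v\rho(|\Pi'_v|)$. We scale the masses so that each of the $W(\mathcal G)$ pairs in the true class has mass one. Only dags with at most $q$ parents per node have positive mass.

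**(3) Dags with $\mathcal G\not\le\mathcal G'$.** Fix a topological sort of $\mathcal G'$. If every $v$ were d-separated in $\mathcal G$ from its other predecessors by $\Pi'_v$, we would have $\mathcal G\le\mathcal G'$ (Verma and Pearl, 1988). So some $v$ is d-connected to a predecessor $u\notin\Pi'_v$ given $\Pi'_v$. The chain rule and Equation 5 give
$$\sum_v\mathrm{Ent}(v\mid\Pi'_v)\ge\mathrm{Ent}(U)+n^{-C_1}=\sum_v\mathrm{Ent}(v\mid\Pi_v)+n^{-C_1}.$$
By Equation 6, the pair has mass at most
$$\exp\bigl(-Mn^{-C_1}+O(nM\zeta+n\log M)\bigr).$$
There are $e^{O(n\log n)}$ pairs of positive mass. For $C>2C_1+3$, the pairs of this type have total mass at most $1/(2n)$.

**(4) Dags with $\mathcal G\le\mathcal G'$ and $j\ge1$ extra edges.** Transform $\mathcal G$ into $\mathcal G'$ by Theorem 2. The largest number of parents never decreases, so it is always at most $q$. Every intermediate dag represents the true distribution.

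Reversals preserve both the likelihood and the product of the $\rho$ factors. Additions do not increase that product.

When $u\to v$ is added, $u$ is not a descendant of $v$. Thus $u$ and $v$ are independent given the current parents $S$ of $v$. The empirical conditional mutual information is then $O(\zeta^2)$, since relative entropy is at most the $\chi^2$ divergence. By Equation 6, the addition multiplies the likelihood by at most
$$\exp\bigl(O(M\zeta^2)-2^{|S|-1}\log M+O(1)\bigr)\le n^{O(1)}M^{-1/2}.$$
Each pair of this type therefore has mass at most $(n^{O(1)}M^{-1/2})^j$.

It remains to count these pairs. There are at most $n^{2j}$ choices of extra adjacencies. Together with the ordering, they determine $\mathcal G'$. Given a choice, let $Q$ consist of every switch or link that contains an endpoint of an extra edge, and every link attached to one of these switches. Then $|Q|\le2C_0j$.

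Delete $Q$ from every dag in the transformation. The additions disappear, and every surviving reversal is still covered. Hence $\mathcal G'-Q\approx\mathcal G-Q$, and there are at most $n^{|Q|}W(\mathcal G-Q)$ possible orderings.

The dag $\mathcal G-Q$ is an assembly, and no edge of $\mathcal G$ leaves $Q$. By Lemma 2, appending $Q$ in a fixed topological order of $\mathcal G$ turns each admissible ordering of $\mathcal G-Q$ into one of $\mathcal G$. Thus $W(\mathcal G-Q)\le W(\mathcal G)$.

The pairs of this type have total mass at most
$$W(\mathcal G)\sum_{j\ge1}\bigl(n^{2+2C_0+O(1)}M^{-1/2}\bigr)^j\le\frac{W(\mathcal G)}{2n}$$
when $C$ is large enough. Parts (3) and (4) cover all dags outside the true class. $\square$

### 4.2 COMPLEXITY OF THE POSTERIOR

**Theorem 7** *Fix $\varepsilon\in(0,1/2)$, the BDeu metric, and an order prior satisfying Equation 4. There is an integer $C$ such that, unless NP = RP, no randomized polynomial-time algorithm solves the following problem.*

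*The input is a $C$-determined network on $n$ binary variables with a sparse structure, a directed edge $e$, and $n^C$ independent cases drawn from the network. With probability at least $2/3$ over the cases and its own random choices, the algorithm must return the posterior probability of $e$ within $1/2-\varepsilon$.*

**Proof:** Build $\mathcal G_H$ as in Theorem 5, and assign parameters by Lemma 5. Assume that the network is $C$-determined, which fails with probability at most $1/n$.

For each $i\in A$, run the algorithm on $e_i$ with $n$ freshly sampled databases. Whenever the true class has posterior probability at least $1-1/n$, Lemma 1 puts the posterior probability of $e_i$ within $1/n$ of $P(\mathcal G_H,e_i)$. Each run is therefore within $1/2-\varepsilon+1/n$ of $P(\mathcal G_H,e_i)$ with probability at least $2/3-1/n$.

With probability $1-o(1)$, the median of the runs has this accuracy for every $i$. Once $1/n<\varepsilon/2$, the average of the medians separates the two cases following Equation 3. Hence NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982). $\square$

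Given an ordering, the posterior probability of an edge can be computed in polynomial time for the usual choices of $\rho$ (Friedman and Koller, 2003). A polynomial-time sampler within total variation distance $1/4$ of the posterior over orderings would thus solve the problem of Theorem 7 with $\varepsilon=1/6$. Unless NP = RP, no efficiently computable choice of starting point and moves makes order MCMC converge in polynomial time on all of these inputs.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.

Brightwell, G. and Winkler, P. (1991). Counting linear extensions. *Order* 8.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*. arXiv:1302.4938.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR* 3.

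Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5.

Dyer, M., Frieze, A., and Jerrum, M. (2002). On counting independent sets in sparse graphs. *SIAM J. Comput.* 31.

Dyer, M., Frieze, A., and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38.

Eaton, D. and Murphy, K. (2007). Bayesian structure learning using dynamic programming and MCMC. *UAI*. arXiv:1206.5247.

Friedman, N. and Koller, D. (2003). Being Bayesian about network structure. *Machine Learning* 50.

Heckerman, D., Geiger, D., and Chickering, D. M. (1995). Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning* 20.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bull. AMS* 43.

Ko, K. (1982). Some observations on the probabilistic algorithms and NP-hard problems. *Inf. Process. Lett.* 14.

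Koivisto, M. and Sood, K. (2004). Exact Bayesian structure discovery in Bayesian networks. *JMLR* 5.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Niinimäki, T., Parviainen, P., and Koivisto, M. (2011). Partial order MCMC for structure discovery in Bayesian networks. *UAI*. arXiv:1202.3753.

Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *JCSS* 43.

Sharma, V. S. (2023). Counting Markov equivalent directed acyclic graphs consistent with background knowledge. *UAI*. arXiv:2206.06744.

Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

Stanley, R. (1986). Two poset polytopes. *Discrete Comput. Geom.* 1.

Verma, T. and Pearl, J. (1988). Causal networks: semantics and expressiveness. *UAI*.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Wienöbst, M., Bannach, M., and Liśkiewicz, M. (2021). Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. *AAAI*. arXiv:2012.09679.

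Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* 51. arXiv:2101.04084.

## APPENDIX: PROOF OF LEMMA 3

We first find the exact distribution of the rail times and then take limits. Informally, a long beam pushes the nodes of each rail together and, with the tails, fixes the sum of the two rail times. The diamonds then decide how that sum is divided, and they favor an unequal division.

In this appendix $y_i$ and $z_i$ also denote the times of the rail nodes. Define the symmetric function
$$f(y,z)=\int_0^y\!\!\int_0^z\max(a,c)^2\,dc\,da.$$
It is homogeneous of degree four, and $f(y,z)=y^3z/3+z^4/6$ when $y\ge z$.

An orientation of the beam without v-structures has a unique source. Let $x_j$ be this source and $s$ its time. The switch is on exactly when $j>k/2$.

**Lemma 6** *In a single switch conditioned on admissibility, $(j,s,y,z)$ has density proportional to*
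$$\binom kj(y_1-s)^j(z_1-s)^{k-j}\,(1-y_h)^r(1-z_h)^r\prod_{i=1}^Bf(y_i,z_i)\tag{7}$$
*on the region $0\le j\le k$, $\ 0<s<y_1<\cdots<y_h<1$, $\ s<z_1<\cdots<z_h<1$.*

**Proof:** We integrate out the other times, using Lemma 2.

The times of $x_{j-1},\dots,x_0$ increase within $(s,y_1)$, which gives $(y_1-s)^j/j!$. The other side of the beam gives $(z_1-s)^{k-j}/(k-j)!$.

The only nonadjacent pair in a diamond is $a_i,c_i$. The diamond is therefore free of v-structures exactly when $b_i$ and $b_i'$ both precede the later of $a_i,c_i$. We also need $a_i$ to precede $y_i$ and $c_i$ to precede $z_i$. These conditions give $f(y_i,z_i)$.

The tails give $(1-y_h)^r/r!$ and $(1-z_h)^r/r!$. $\square$

**Lemma 7** *On $[-1,1]$, the function $F(\theta)=f(1+\theta,1-\theta)$ attains its maximum exactly at $\theta=\pm d$.*

**Proof:** $F$ is even. For $0\le\theta\le1$,
$$F(\theta)=\tfrac12+\theta^2-\tfrac43\theta^3-\tfrac16\theta^4,\qquad F'(\theta)=\tfrac23\,\theta\,(3-6\theta-\theta^2).$$
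The derivative is positive on $(0,d)$ and negative on $(d,1]$. $\square$

**Proof of Lemma 3:** Exchanging the rails and replacing $j$ by $k-j$ preserves both Equation 7 and regularity. It changes $\sigma$, because $k$ is odd. This proves the equal split. For the probability bound we take three limits.

**(1) Let $r\to\infty$, with $B$ and $k$ fixed.** Multiply all times by $r$. Up to a constant factor, Equation 7 keeps its form, with the tail factors replaced by $(1-y_h/r)_+^r(1-z_h/r)_+^r$. This product is at most $e^{-y_h-z_h}$ and converges to it. By dominated convergence, the law converges in total variation to the law $\mu_{B,k}$ that has the factor $e^{-y_h-z_h}$ and no upper limit on the times.

In these coordinates the scaled times of the ports are $2y_i/k$ and $2z_i/k$. Regularity is thus an event that does not depend on $r$.

**(2) Let $k\to\infty$ through odd values, with $B$ fixed.** Under $\mu_{B,k}$, substitute
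$$y_i=R\Bigl(1+\theta-\frac{u_i}k\Bigr),\qquad z_i=R\Bigl(1-\theta-\frac{v_i}k\Bigr),\qquad s=\frac{Rw}k,\qquad u_h=v_h=0.$$
The Jacobian is a constant times $R^{2h}$. By homogeneity, the dependence on $R$ factors out as $R^{k+4B+2h}e^{-2R}$. So $2R$ has a Gamma distribution with shape $k+4B+2h+1$, and $2R/k\to1$ in probability.

Summing over $j$ with the binomial theorem shows that $(\theta,u,v,w)$ has density proportional to
$$\Bigl(1-\frac{u_1+v_1+2w}{2k}\Bigr)^k\prod_{i=1}^Bf\Bigl(1+\theta-\frac{u_i}k,\ 1-\theta-\frac{v_i}k\Bigr).\tag{8}$$
Its domain is the part of the region
$$|\theta|<1,\qquad u_1>\cdots>u_{h-1}>0,\qquad v_1>\cdots>v_{h-1}>0,\qquad w>0$$
on which $u_1+w<k(1+\theta)$ and $v_1+w<k(1-\theta)$.

On that domain, Equation 8 is at most $f(2,2)^Be^{-(u_1+v_1+2w)/2}$. This bound is integrable over the whole region, because $u_1$ and $v_1$ bound the other $u_i$ and $v_i$. The pointwise limit of Equation 8 is
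$$e^{-(u_1+v_1+2w)/2}\,F(\theta)^B.$$
By dominated convergence, the law of $(\theta,u,v,w)$ converges in total variation, and the limiting density of $\theta$ is proportional to $F^B$. In particular, $u_i/k$, $v_i/k$ and $w/k$ tend to zero in probability.

Given $s$ and the rail times, $j$ is binomial with $k$ trials and success probability $(y_1-s)/(y_1+z_1-2s)$. It follows that, for all $i\le h$, the differences
$$\frac{2y_i}k-(1+\theta),\qquad\frac{2z_i}k-(1-\theta),\qquad\frac jk-\frac{1+\theta}2\tag{9}$$
tend to zero in probability.

**(3) Let $B\to\infty$.** The function $F$ is continuous and nonnegative. By Lemma 7, the density proportional to $F^B$ concentrates at $\pm d$.

We now choose the constants in the opposite order. Put $\delta'=\min(\delta,d)/2$. Choose $B$ so that, under the density proportional to $F^B$, we have $\bigl||\theta|-d\bigr|<\delta'$ with probability more than $1-\delta/3$.

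Next choose an odd $k$ so that, with $\mu_{B,k}$-probability more than $1-2\delta/3$, this inequality holds and every difference in Equation 9 is less than $\delta'/2$ in absolute value. On this event $|\theta|>d/2$, so $j>k/2$ exactly when $\theta>0$. The high ports then have scaled times within $\delta$ of $1+d$, and the low ports within $\delta$ of $1-d$. Thus the switch is $\delta$-regular.

Finally, choose $r_0$ so that the total variation distance in Part (1) is less than $\delta/3$ for all $r\ge r_0$. $\square$
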